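\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Exp}{Exp}
\newcommand{\f}{\mathcal{F}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\lE}{\underline{\mathcal{E}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Doob's Inequality Under Model Uncertainty]{Doob's Inequality for Snell Envelopes Under Model Uncertainty in a Continuous Filtration}
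\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Snell envelope $R(v)=\esssup_{\p\in\pp}\esssup_{\tau\ge v}E^\p[Y(\tau)|\f_v]$, where $\pp$ is a family of equivalent models, stable under pasting, on a filtration whose martingales are all continuous. For $1<p<\infty$ we determine the families for which the supremum of $R$ inherits a uniform $p$-th moment from that of the reward, that is, for which the upper expectation satisfies Doob's $L^p$ inequality. This happens if and only if finitely many stopping times cut the horizon into intervals on each of which the models are either unconstrained or related by a uniform Muckenhoupt $A_p$ condition. The good exponents form an open half-line $(p_0,\infty)$, and every $p_0\in[1,\infty]$ occurs. For the local martingale measures of a market, the best constant is comparable, for fixed $p$, to the number of alternations between complete periods and periods of constant prices. This decides when the universal Doob--Meyer--Mertens decomposition of $R$ preserves $p$-th moments.
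\end{abstract}

\maketitle

\section{Introduction}

A decision maker who does not know the law of a reward has to evaluate it under a whole family $\pp$ of models. The seller of an American option in an incomplete market, for instance, must be prepared for the largest of these evaluations. The value at a stopping time $v$ is then the generalized Snell envelope
\begin{equation}\label{snell}
R(v)=\esssup_{\p\in\pp}\esssup_{\tau\ge v}E^\p[Y(\tau)|\f_v];
\end{equation}
see \cite{BY,Delbaen,KZ}. To estimate a hedging strategy, or to decompose $R$ into square-integrable parts, one needs a moment of $\bar R=\esssup_\tau R(\tau)$. For a single model, Doob's inequality provides it from the same moment of $\bar Y=\esssup_\tau Y(\tau)$.

Arharas, Bouhadou, Hilbert and Ouknine \cite{ABHO} study \eqref{snell} for rewards given as families of random variables, and seek a ``universal'' decomposition of $R$, valid under all models at once. In the proof of their Proposition 5.2 they argue that $\sup_\p E^\p[\bar Y^2]<\infty$ implies $E^\p[\bar R^2]<\infty$ for every $\p$. The argument treats the variables $E^\p[\bar Y^2|\f_v]$ as directed upwards in the pair $(\p,v)$, which need not hold even for one model. This leaves a question: \emph{for which families does the Snell envelope inherit the $p$-th moment of the reward?} In terms of the upper expectation $\E=\sup_\p E^\p$ and its conditional versions $\E_\tau$, one asks when
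\begin{equation}\label{doob}
\E\Big[\big(\esssup_\tau\E_\tau[\xi]\big)^p\Big]\le C\,\E[\xi^p]\qquad\text{for all }\xi\ge0.
\end{equation}

Earlier work gives three kinds of information. First, Soner, Touzi and Zhang \cite{STZ} and Song \cite{Song} bound the left side by a moment of order greater than $p$; see also \cite[Section 2.3]{PSZ}. They work with the $G$-expectation, whose mutually singular models are not treated here. Second, for bounded drift uncertainty on a finite horizon, \eqref{doob} follows from the a priori estimates for backward equations \cite{EPQ}. Third, for two fixed measures on a continuous filtration, the maximal operator of one is bounded on the $L^p$ space of the other exactly under the martingale form of Muckenhoupt's $A_p$ condition \cite{Muck,IK,DDM,Kaz}; see \cite{DMSSS} for the use of such conditions in hedging. This last theory yields a sufficient condition for \eqref{doob}. Its necessity argument, which tests the inequality at a single stopping time, yields nothing: the right side of \eqref{doob} is a supremum over all models, and $\E[\E_\tau[\xi]^p]\le\E[\xi^p]$ for every family that is stable under pasting. Nor is $A_p$ necessary, since \eqref{doob} is trivial for the family of all equivalent measures. We know of no earlier characterization of \eqref{doob}.

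In this paper we give one for families of equivalent models that are stable under pasting, on a filtration in which all martingales are continuous. No convexity or compactness is assumed. Our main result, Theorem \ref{main}, says that for $1<p<\infty$ the inequality \eqref{doob} holds if and only if there are a deterministic integer $n$ and stopping times
\[
0=\sigma_0\le\sigma_1\le\dots\le\sigma_n=T
\]
such that each interval $[\sigma_{i-1},\sigma_i]$ is of one of two types. Either the models are \emph{unconstrained} on it, meaning that any possible event can be made almost certain, or all pairs of models satisfy the $A_p$ condition on it with a common constant.

The main work is the necessity. If $A_p$ fails, there is a payment that one model values much more than another. We build a claim which makes this payment and otherwise continues with a claim constructed at the previous step. The choice of model then acts as an exercise decision, somewhat as in the reduction of American to European options in \cite{ADOT}. Each step adds a fixed amount to the left side of \eqref{doob} and nothing to the right side, so only boundedly many steps are possible. That the amount is fixed comes from a version of Gehring's lemma \cite{Gehring} which tolerates an additive error.

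The criterion can be evaluated in standard models. Let $\pp$ consist of the equivalent local martingale measures of a price process, and let $N$ count the alternations between periods in which the market is complete and periods in which prices are constant. Then the best constant $D_p$ in \eqref{doob} satisfies
\[
\frac{N+1}2\le D_p\le\Big(\frac p{p-1}\Big)^pN,
\]
and the upper bound is attained for every $N$. If one asset with non-vanishing volatility is traded in a two-dimensional Brownian filtration, then $N=\infty$, and the implication asserted in \cite{ABHO} fails for this family. If instead the drift of a Brownian motion is only known to lie in $[-\kappa,\kappa]$ until the exit from $(-1,1)$, and is zero afterwards, then \eqref{doob} holds on the infinite horizon exactly when $p>e^{2\kappa}$.

Section \ref{s2} describes the setting and the two types of intervals. Section \ref{s3} proves sufficiency and Section \ref{s4} necessity. Section \ref{s5} treats martingale measures and the universal decomposition, and Section \ref{s6} treats drift uncertainty.

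\section{Setting and problem description}\label{s2}

Fix $T\in(0,\infty]$ and a filtered probability space $(\Omega,\f,(\f_t)_{0\le t\le T},\q)$ satisfying the usual conditions, with $\f_0$ trivial and $\f=\f_T$. When $T=\infty$ we take $\f_\infty=\bigvee_{t<\infty}\f_t$. Let $\s$ be the set of stopping times with values in $[0,T]$, and put $\s_{\sigma,\tau}=\{v\in\s:\sigma\le v\le\tau\}$ and $\s_v=\s_{v,T}$. An \emph{interval} $[\sigma,\tau]$ has endpoints $\sigma\le\tau$ in $\s$; it is \emph{trivial} if $\sigma=\tau$. Relations between random variables or events hold almost surely. Throughout, $1<p<\infty$ and $q=p/(p-1)$.

Let $\pp$ be a set of probability measures equivalent to $\q$, with $\q\in\pp$, and let $Z^\p$ be the density process of $\p$ with respect to $\q$. We make two standing assumptions.
\begin{enumerate}
\item[(C)] Every $\q$-martingale is continuous.
\item[(S)] For $\p,\p'\in\pp$ and $\tau\in\s$, the measure $\p\otimes_\tau\p'$ with density $Z^\p_\tau Z^{\p'}_T/Z^{\p'}_\tau$ belongs to $\pp$.
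\end{enumerate}
Assumption (C) holds in Brownian filtrations. It passes to equivalent measures, and it makes every stopping time predictable \cite[Ch.~IV, \S5]{RY}. Assumption (S) is the usual stability under pasting \cite{Delbaen}.

\begin{remark}
In \cite{ABHO}, models are pasted by appeal to $L^0$-convexity of the set of densities. Read literally, with $\f$-measurable weights, that assumption leaves only one model, because $\one_AZ^\p_T+\one_{A^c}$ must then have mean one for every event $A$. We therefore work with (S).
\end{remark}

We write $E^\p_v=E^\p[\,\cdot\,|\f_v]$ and $\Exp$ for the stochastic exponential. For $\xi\ge0$, set
\[
\E_v[\xi]=\esssup_{\p\in\pp}E_v^\p[\xi],\qquad
\lE_v[\xi]=\essinf_{\p\in\pp}E_v^\p[\xi],\qquad
\M_v\xi=\esssup_{\tau\in\s_v}\E_\tau[\xi].
\]
The index $v=0$ is omitted. The best constant in \eqref{doob} is
\[
D_p=\sup\{\E[(\M\xi)^p]:\ \xi\ge0,\ \E[\xi^p]\le1\}\in[1,\infty].
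\]
As in \cite{ABHO}, a reward $Y=(Y(\tau),\tau\in\s)$ is \emph{admissible} if each $Y(\tau)$ is non-negative and $\f_\tau$-measurable, and $Y(\tau)=Y(\tau')$ on $\{\tau=\tau'\}$. Its envelope $R$ is defined by \eqref{snell}, and $\bar Y,\bar R$ are the essential suprema over $\s$.

\begin{definition}
An interval $[\sigma,\tau]$ is \emph{unconstrained} if, for every $A\in\f_\tau$, we have $\E_\sigma[\one_A]=1$ on $\{\q(A|\f_\sigma)>0\}$.
\end{definition}

The event $\{\q(A|\f_\sigma)>0\}$ equals $\{\E_\sigma[\one_A]>0\}$ and contains $A$. Taking $A=\{\zeta>\lambda\}$ for rational $\lambda$, we see that on an unconstrained interval
\begin{equation}\label{free}
\zeta\le\E_\sigma[\zeta]\qquad\text{for every $\f_\tau$-measurable }\zeta\ge0.
\end{equation}

\begin{definition}
Let $K\ge1$ and $c\ge0$. An interval $[\sigma,\tau]$ satisfies $A_p(K,c)$ if
\begin{equation}\label{Ap}
\E_v[\zeta]^p\le K\,\lE_v[\zeta^p]+c
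\end{equation}
for all $v\in\s_{\sigma,\tau}$ and all $\f_\tau$-measurable $\zeta$ with $0\le\zeta\le1$. It is an \emph{$A_p$ interval} if it satisfies $A_p(K,0)$ for some $K$.
\end{definition}

\begin{remark}\label{remAp}
Inequality \eqref{Ap} means that $E_v^{\p'}[\zeta]^p\le KE_v^\p[\zeta^p]+c$ for all $\p,\p'\in\pp$. For $c=0$ this extends to all $\f_\tau$-measurable $\zeta\ge0$, and it is equivalent to
\begin{equation}\label{RH}
E_v^\p\big[(Z_\tau/Z_v)^q\big]\le K^{q-1},\qquad Z=Z^{\p'}/Z^{\p}.
\end{equation}
Indeed, test with $\zeta=((Z_\tau/Z_v)\wedge n)^{q-1}$ in one direction, and use H\"older's inequality in the other. Condition \eqref{RH} is the $A_p$ condition of \cite{IK} for the weight $d\p/d\p'$ under $\p'$. It shows that an $A_p$ interval is an $A_{p'}$ interval for $p'\ge p$. By the tower property, it also shows that the union of two adjacent $A_p$ intervals is an $A_p$ interval.
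\end{remark}

\section{First properties and sufficient conditions}\label{s3}

We begin with standard consequences of stability; see \cite{Delbaen}.

\begin{proposition}\label{basic}
Let $\xi,\eta\ge0$ and $v,w\in\s$, and let $\alpha,\beta\ge0$ be finite and $\f_v$-measurable.
\begin{enumerate}
\item $\E_v[\alpha\xi+\beta]=\alpha\E_v[\xi]+\beta$, $\M_v(\alpha\xi)=\alpha\M_v\xi$, and $\E_v[\xi]=\E_w[\xi]$ on $\{v=w\}$.
\item $\E_v[\xi]^p\le\E_v[\xi^p]$ and $\E_v[\xi+\eta]\ge\lE_v[\xi]+\E_v[\eta]$.
\item If $v\le w$, then $\E_v[\E_w[\xi]]=\E_v[\xi]$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two assertions follow from the properties of each $E^\p_v$. For the third, pasting at the times $w\one_A+T\one_{A^c}$, $A\in\f_w$, shows that the variables $E^\p_w[\xi]$, $\p\in\pp$, are directed upwards. Hence $E_w^{\p_n}[\xi]\uparrow\E_w[\xi]$ along some sequence. For each $\p\in\pp$,
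\[
E_v^\p[\xi]\le E_v^\p[\E_w[\xi]]=\lim_nE_v^{\p\otimes_w\p_n}[\xi]\le\E_v[\xi].
\]
Now take the essential supremum over $\p$.
\end{proof}

These rules will be used without comment. The next result reduces our question to the finiteness of $D_p$.

\begin{proposition}\label{reduce}
Every admissible reward satisfies $\E[\bar R^p]\le D_p\,\E[\bar Y^p]$. If $D_p=\infty$, there is an admissible reward with $\E[\bar Y^p]\le1$ and $\E[\bar R^p]=\infty$.
\end{proposition}

\begin{proof}
The first claim follows from $R(v)\le\E_v[\bar Y]$. If $D_p=\infty$, choose $\xi_n$, $n\ge1$, with $\E[\xi_n^p]\le2^{-n}$ and $\E[(\M\xi_n)^p]\ge n$. Put $\xi=\sup_n\xi_n$ and $Y(\tau)=\xi\one_{\{\tau=T\}}$. Then $\bar Y=\xi$ and $\bar R=\M\xi$, which proves the second claim.
\end{proof}

For $c=0$ the following is the martingale form of Gehring's lemma \cite{DDM,Kaz}. We shall need it with $c>0$.

\begin{proposition}[Self-improvement]\label{gehring}
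For every $K\ge1$ there are $c\in(0,1)$, $r\in(1,p)$ and $K'\ge1$, depending only on $p$ and $K$, such that any interval satisfying $A_p(K,c)$ satisfies $A_r(K',0)$.
\end{proposition}

\begin{proof}
Set
\[
m=(K+1)^{q-1},\quad J=\lceil8p^qm\rceil,\quad\Lambda=2^J,\quad c=\Lambda^{-q},\quad s=q+1/J.
\]
Let $[\sigma,\tau]$ satisfy $A_p(K,c)$. Fix $\p,\p'\in\pp$, and consider the continuous $\p$-martingale $Z=Z^{\p'}/Z^\p$. For $v\in\s_{\sigma,\tau}$ and $1\le j\le J$, let
\[
v_j=\inf\{t\ge v:Z_t\ge2^jZ_v\}\wedge\tau,\qquad G_j=\{Z_{v_j}=2^jZ_v\}.
\]

\emph{Step 1.} Put $L=Z_{v_J}/Z_v\le\Lambda$ and $x=E^\p_v[L^q]\ge1$. For $\zeta=(L/\Lambda)^{q-1}$ we have $E_v^{\p'}[\zeta]=\Lambda^{1-q}x$ and $E_v^\p[\zeta^p]=\Lambda^{-q}x$. So \eqref{Ap} gives $x^p\le Kx+1\le(K+1)x$, that is, $x\le m$. Summing a geometric series and using Doob's $L^q$ inequality under $\p$, we obtain
\[
\sum_{j=1}^J2^{jq}\,\p(G_j|\f_v)\le2E_v^\p\Big[\sup_{v\le t\le v_J}(Z_t/Z_v)^q\Big]\le2p^qm.
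\]
Since $2^{js}\le2\cdot2^{jq}$, it follows that
\begin{equation}\label{average}
\frac1J\sum_{j=1}^J2^{js}\,\p(G_j|\f_v)\le\frac12 .
\end{equation}

\emph{Step 2.} For $n\ge1$, let
\[
\Theta_n=\sup_{v\in\s_{\sigma,\tau}}\big\|E_v^\p[(Z_\tau/Z_v)^s\wedge n]\big\|_\infty\le n.
\]
Outside $G_j$ we have $Z_\tau/Z_v\le\Lambda$. On $G_j$ we have $(Z_\tau/Z_v)^s\wedge n\le2^{js}\big((Z_\tau/Z_{v_j})^s\wedge n\big)$. Conditioning at $v_j$ gives
\[
E_v^\p[(Z_\tau/Z_v)^s\wedge n]\le\Lambda^s+\Theta_n2^{js}\,\p(G_j|\f_v).
\]
Averaging over $j$ and using \eqref{average}, we get $\Theta_n\le\Lambda^s+\Theta_n/2$. Letting $n\to\infty$ yields $E_v^\p[(Z_\tau/Z_v)^s]\le2\Lambda^s$. By Remark \ref{remAp}, this is the claim with $r=s/(s-1)$ and $K'=(2\Lambda^s)^{r-1}$.
\end{proof}

\begin{theorem}\label{suff}
Let $0=\sigma_0\le\dots\le\sigma_n=T$ be stopping times such that each $[\sigma_{i-1},\sigma_i]$ is unconstrained or satisfies $A_p(K,0)$. Then $D_p\le nC(p,K)$, where $C(p,K)<\infty$ depends only on $p$ and $K$.
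\end{theorem}

\begin{proof}
Let $\E[\xi^p]\le1$ and $X(v)=\E_v[\xi]$, so that $\E[X(v)^p]\le1$ for all $v$. Write $X^*_{\sigma,\tau}=\esssup_{v\in\s_{\sigma,\tau}}X(v)$. If $[\sigma,\tau]$ is unconstrained, then \eqref{free} gives
\begin{equation}\label{freemax}
X^*_{\sigma,\tau}\le X(\sigma).
\end{equation}
If it satisfies $A_p(K,0)$, then Proposition \ref{gehring} gives $X(v)^r\le K'E_v^\p[X(\tau)^r]$ for all $\p\in\pp$ and $v\in\s_{\sigma,\tau}$. By Doob's inequality with exponent $p/r$,
\begin{equation}\label{Apmax}
E^\p[(X^*_{\sigma,\tau})^p]\le C(p,K)\,E^\p[X(\tau)^p],\qquad C(p,K)=\Big(\frac{K'p}{p-r}\Big)^{p/r}.
\end{equation}
Finally, any $v\in\s$ equals $(v\vee\sigma_{i-1})\wedge\sigma_i$ on $\{\sigma_{i-1}\le v\le\sigma_i\}$. Hence $(\M\xi)^p\le\sum_i(X^*_{\sigma_{i-1},\sigma_i})^p$, and the bound follows.
\end{proof}

\section{Existence of a partition}\label{s4}

We now show that a partition as in Theorem \ref{suff} exists whenever $D_p<\infty$. It is built backwards from $T$, each interval being as long as possible.

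\begin{proposition}\label{earliest}
Fix $\tau\in\s$. Among the stopping times $\sigma\le\tau$ for which $[\sigma,\tau]$ is unconstrained, there is a smallest one. The same holds for the property $A_p(K,c)$.
\end{proposition}

\begin{proof}
Both sets of stopping times contain $\tau$. Both are stable under pairwise minima, because conditional expectations at two stopping times agree where these times agree. So in each case a sequence $\sigma_n$ in the set decreases to its essential infimum $\sigma\in\s$.

For $A_p(K,c)$, take $v\in\s_{\sigma,\tau}$, write the inequality for a pair $\p,\p'$ at the time $v\vee\sigma_n$, and let $n\to\infty$. In the unconstrained case, take $A\in\f_\tau$ and $M_t=\q(A|\f_t)$. Then
\[
\E_\sigma[\one_A]\ge E^\q_\sigma[\E_{\sigma_n}[\one_A]]=\q(M_{\sigma_n}>0\,|\,\f_\sigma),
\]
and the right side tends to $1$ on $\{M_\sigma>0\}$.
\end{proof}

We denote these two smallest times by $\rho(\tau)$ and $\pi_{K,c}(\tau)$, respectively. Before $\rho(\tau)$ there is a possible event that no model can make likely. It can even be chosen to occur strictly before $\tau$.

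\begin{proposition}\label{risk}
Let $u\le\tau$ be in $\s$. There are $w\in\s_{u,\tau}$ and $F\in\f_w$ such that
\[
F\subset\{w<\tau\},\qquad\E_u[\one_F]\le\tfrac12,\qquad\E_u[\one_F]>0\ \text{ on }\{u<\rho(\tau)\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1.} Consider the events $B\in\f_u$ for which some $A\in\f_\tau$ satisfies $0<\E_u[\one_A]\le1/4$ on $B$. This class is stable under passing to $\f_u$-measurable subsets. It is also stable under countable unions: for disjoint $B_k$, take $A=\bigcup_k(A_k\cap B_k)$. It therefore has a largest element $B_0$.

Put $\sigma=\tau$ on $B_0$ and $\sigma=u$ elsewhere. By maximality, $\E_\sigma[\one_A]\notin(0,1/4]$ for every $A\in\f_\tau$. Moreover,
\begin{equation}\label{gap}
\E_v[\one_A]\notin(0,1/4]\qquad\text{for all }A\in\f_\tau,\ v\in\s_{\sigma,\tau}.
\end{equation}
Indeed, for $B'=\{\E_v[\one_A]\le1/4\}$ we have $\E_\sigma[\one_{A\cap B'}]\le1/4$. So $A\cap B'$ is null, and $\E_v[\one_A]=0$ on $B'$.

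\emph{Step 2.} We show that $[\sigma,\tau]$ is unconstrained. Fix $A\in\f_\tau$ and put $M_t=\q(A|\f_t)$. Let $\gamma$ be the largest number in $[0,1]$ such that $\E_v[\one_A]\ge\gamma$ on $\{M_v>0\}$ for all $v\in\s_{\sigma,\tau}$. Given such a $v$, let
\[
v'=\inf\{t\ge v:M_t\le M_v/2\}\wedge\tau,\qquad A'=\{M_{v'}=1\}.
\]
We argue on $\{M_v>0\}$. Since $M$ is continuous and $M_\tau=\one_A$, we have $M_{v'}\in\{M_v/2,1\}$. The martingale property gives $\q(A'|\f_v)>0$, hence $\E_v[\one_{A'}]>1/4$ by \eqref{gap}. Also $\E_{v'}[\one_A]\ge\gamma+(1-\gamma)\one_{A'}$. Therefore $\E_v[\one_A]\ge\gamma+(1-\gamma)/4$. As $v$ was arbitrary, $\gamma=1$.

\emph{Step 3.} By Step 2, $\sigma\ge\rho(\tau)$, so $\{u<\rho(\tau)\}\subset B_0$. Choose $A\in\f_\tau$, $A\subset B_0$, with $0<\E_u[\one_A]\le1/4$ on $B_0$. With $M_t=\q(A|\f_t)$, put
\[
w=\inf\{t\ge u:M_t\ge1/2\}\wedge\tau,\qquad F=\{M_w=1/2\}.
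\]
Since $M_u\le1/4$ and $M_\tau=\one_A$, continuity gives $A\subset F\subset\{w<\tau\}$. Finally, $\frac12\E_u[\one_F]\le\E_u[M_w]\le\E_u[\one_A]\le\frac14$.
\end{proof}

\begin{definition}
Let $d\ge1$. An event $B\in\f_v$ has \emph{gain $d$ at $v$} if there is $\xi\ge0$ with
\[
\E_v[\xi^p]\le1\quad\text{and}\quad\E_v[(\M_v\xi)^p]\ge d\qquad\text{on }B.
\]
A stopping time $\tau$ has \emph{rank $d$} if $\{v<\tau\}$ has gain $d$ at $v$ for every $v\in\s_{0,\tau}$.
\end{definition}

The events of gain $d$ at $v$ are stable under $\f_v$-measurable subsets and countable unions: for disjoint $B_k$, use $\sum_k\xi_k\one_{B_k}$. Hence an event has gain $d$ as soon as each of its non-null $\f_v$-measurable subsets contains a non-null event of gain $d$. The next result says that a gain can be carried backwards from any event, however unlikely.

\begin{proposition}\label{conc}
Let $v\le w$, let $F\in\f_w$ have gain $d$ at $w$, and put $a=\E_v[\one_F]$. There is $\eta\ge0$, vanishing outside $F$, such that $\E_v[\eta^p]\le1$, and $\E_v[(\M_w\eta)^p]\ge d$ on $\{a>0\}$. In particular, $\{a>0\}$ has gain $d$ at $v$.
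\end{proposition}

\begin{proof}
Let $\xi$ realize the gain of $F$. Put $\eta=a^{-1/p}\xi\one_F$ on $\{a>0\}$ and $\eta=0$ elsewhere. On $\{a>0\}$,
\[
\E_v[\eta^p]=\frac1a\E_v\big[\one_F\E_w[\xi^p]\big]\le1,\qquad
\E_v[(\M_w\eta)^p]=\frac1a\E_v\big[\one_F\E_w[(\M_w\xi)^p]\big]\ge d.
\]
The last assertion follows from $\M_v\eta\ge\M_w\eta$.
\end{proof}

We come to the central step.

\begin{proposition}\label{step}
Suppose that $\tau$ has rank $d$, and let $K\ge2d$ and $c>0$. Then $\pi_{K,c}(\rho(\tau))$ has rank $d+c/2$.
\end{proposition}

\begin{proof}
Write $\rho=\rho(\tau)$ and $\sigma=\pi_{K,c}(\rho)$. Let $v\le\sigma$, and let $B\in\f_v$ be a non-null subset of $\{v<\sigma\}$. It suffices to find a non-null subset of $B$ with gain $d+c/2$ at $v$.

\emph{Step 1. A payment on which the models disagree.} Put $v'=v$ on $B$ and $v'=\rho$ elsewhere. By the minimality of $\sigma$, the interval $[v',\rho]$ does not satisfy $A_p(K,c)$. So there are $u\in\s_{v',\rho}$, models $\p,\p'\in\pp$ and an $\f_\rho$-measurable $\zeta_0\in[0,1]$ such that, with positive probability,
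\begin{equation}\label{violate}
E_u^{\p'}[\zeta_0]^p>KE_u^\p[\zeta_0^p]+c.
\end{equation}
Since $\rho$ is predictable, there are $u_k\in\s_{u,\rho}$ with $u_k\uparrow\rho$ and $u_k<\rho$ on $\{u<\rho\}$. By (C), $E^\q_{u_k}[\zeta_0]\to\zeta_0$. By dominated convergence, we can fix $k$ so that \eqref{violate} still holds with positive probability when $\zeta_0$ is replaced by $\zeta=E^\q_{u_k}[\zeta_0]$. Write $u'=u_k$ and $g=\E_u[\zeta]^p$. Then the event
\[
B_1=\{g>K\lE_u[\zeta^p]+c\}\in\f_u
\]
is non-null. On $\{u=\rho\}$ we have $g=\zeta^p=\lE_u[\zeta^p]$. Hence $B_1\subset\{u<\rho\}\subset B\cap\{u'<\rho\}$.

\emph{Step 2. The continuation.} Apply Proposition \ref{risk} to $u'\le\tau$, obtaining $w$ and $F$. Since $F\subset\{w<\tau\}$ and $\tau$ has rank $d$, the event $F$ has gain $d$ at $w$. Proposition \ref{conc} gives $\eta\ge0$, vanishing outside $F$, such that
\[
\E_{u'}[\eta^p]\le1,\qquad\E_{u'}[(\M_w\eta)^p]\ge d\ \text{ on }\{u'<\rho\}.
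\]
Note also that $\lE_{u'}[\one_{F^c}]\ge1/2$, and that $\M_w\eta$ vanishes outside $F$.

\emph{Step 3. The new claim.} Define $\xi\ge0$ by
\[
\xi^p=\zeta^p+(1-\zeta^p)\eta^p.
\]
As $\zeta$ is $\f_{u'}$-measurable, $\E_{u'}[\xi^p]\le1$, and so $\E_u[\xi^p]\le1$. From $\xi\ge\zeta$ we get $(\M_u\xi)^p\ge g$. From $\xi\ge(1-\zeta^p)^{1/p}\eta$ we get $(\M_u\xi)^p\ge(1-\zeta^p)(\M_w\eta)^p$. Using the first bound on $F^c$ and the second on $F$, we obtain
\[
(\M_u\xi)^p\ge g\one_{F^c}+(1-\zeta^p)(\M_w\eta)^p.
\]
By Step 2, $\E_{u'}[(\M_u\xi)^p]\ge g/2+d(1-\zeta^p)$ on $B_1$. Applying $\E_u$ and using $K\ge2d$, we find that on $B_1$
\[
\E_u[(\M_u\xi)^p]\ge\frac g2+d-d\,\lE_u[\zeta^p]\ge d+\frac c2.
\]
Thus $B_1$ has gain $d+c/2$ at $u$. By Proposition \ref{conc}, the event $\{\E_v[\one_{B_1}]>0\}$ has the same gain at $v$. It is a non-null subset of $B$, as required.
\end{proof}

\begin{proposition}\label{count}
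Suppose that $D_p<\infty$, and let $c>0$. There are an integer $n\le1+2(D_p-1)/c$ and stopping times $0=\sigma_0\le\dots\le\sigma_{2n}=T$ such that $[\sigma_{i-1},\sigma_i]$ satisfies $A_p(2D_p,c)$ for odd $i$ and is unconstrained for even $i$.
\end{proposition}

\begin{proof}
Let $K=2D_p$, $\tau_0=T$, $\tau_{k+1}=\pi_{K,c}(\rho(\tau_k))$ and $d_k=1+kc/2$. The choice $\xi=1$ shows that $\tau_0$ has rank $d_0$. Suppose that $\tau_k$ has rank $d_k$ and is not zero. Since $\f_0$ is trivial, $\tau_k>0$ almost surely. So $\Omega$ has gain $d_k$ at time $0$, which forces $d_k\le D_p$. Then $K\ge2d_k$, and $\tau_{k+1}$ has rank $d_{k+1}$ by Proposition \ref{step}.

Consequently there is a first $n$ with $\tau_n=0$, and $d_{n-1}\le D_p$. The times
\[
\tau_n\le\rho(\tau_{n-1})\le\tau_{n-1}\le\dots\le\rho(\tau_0)\le\tau_0
\]
form the required partition.
\end{proof}

We can now state the main result.

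\begin{theorem}[Doob's inequality under model uncertainty]\label{main}
Assume \textup{(C)} and \textup{(S)}, and let $1<p<\infty$. The following are equivalent.
\begin{enumerate}
\item For every admissible reward, $\E[\bar Y^p]<\infty$ implies $\E[\bar R^p]<\infty$.
\item $D_p<\infty$, that is, \eqref{doob} holds for some constant $C$.
\item There are an integer $n$ and stopping times $0=\sigma_0\le\dots\le\sigma_n=T$ such that each $[\sigma_{i-1},\sigma_i]$ is unconstrained or is an $A_p$ interval.
\end{enumerate}
In \textup{(3)}, the number $n$ and the $A_p$ constants can be bounded in terms of $p$ and $D_p$ alone.
\end{theorem}

\begin{proof}
Proposition \ref{reduce} gives the equivalence of (1) and (2), and Theorem \ref{suff} shows that (3) implies (2). Assume (2). Let $c$ and $r$ be given by Proposition \ref{gehring} for $K=2D_p$, and apply Proposition \ref{count} with this $c$. The odd intervals satisfy $A_r(K',0)$, hence $A_p(K'^{\,p/r},0)$ by Jensen's inequality.
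\end{proof}

\begin{corollary}\label{cor}
Assume \textup{(C)} and \textup{(S)}.
\begin{enumerate}
\item There is $p_0\in[1,\infty]$ such that, for $1<p<\infty$, $D_p<\infty$ if and only if $p>p_0$.
\item Suppose that every unconstrained interval is trivial. Then $D_p<\infty$ if and only if $[0,T]$ is an $A_p$ interval. In that case the inequality holds model by model: there is $C$ with $E^\p[(\M\xi)^p]\le CE^\p[\xi^p]$ for all $\p\in\pp$ and $\xi\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition \ref{gehring} and Remark \ref{remAp}, condition (3) of the theorem for $p$ implies it for all exponents in $[r,\infty)$, for some $r<p$. This proves (1). For (2), join the adjacent $A_p$ intervals, and use \eqref{Apmax} on $[0,T]$.
\end{proof}

\begin{remark}
Assumption (C) cannot be dropped. Let $\Omega=\{0,1\}$, let $T<\infty$ and $\f_t$ be trivial for $t<T$, and let $\pp$ consist of the measures with $0<\p(\{1\})\le1/2$. Then $D_p\le2$, but a non-trivial interval ending at $T$ is of neither type.
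\end{remark}

\section{Integrability of the universal decomposition}\label{s5}

In this section $S$ is an $\rr^d$-valued local martingale under $\q$, and $\pp$ is the set of all its equivalent local martingale measures. Assumption (C) remains in force. A measure $\p\sim\q$ belongs to $\pp$ exactly when $\langle Z^\p,S\rangle=0$, so (S) holds. Since $S$ is locally bounded, $\pp$ is also closed under countable mixtures.

\begin{definition}
An interval is \emph{complete} if every $Z^\p$, $\p\in\pp$, is constant on it. It is \emph{frozen} if $S$ is constant on it. The \emph{alternation number} $N$ is the least $n$ for which there are stopping times $0=\sigma_0\le\dots\le\sigma_{2n}=T$ with $[\sigma_{i-1},\sigma_i]$ complete for odd $i$ and frozen for even $i$. If there is no such $n$, then $N=\infty$.
\end{definition}

For example, let $T<\infty$, let $W$ be a planar Brownian motion generating the filtration, and let $dS=b\cdot dW$ with $b\ne0$ everywhere. If $e$ is a predictable unit vector orthogonal to $b$, then $\Exp(\int e\cdot dW)$ defines a model. No non-trivial interval is complete or frozen, so $N=\infty$.

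\begin{proposition}\label{types}
An interval is unconstrained if and only if it is frozen. An interval satisfying $A_p(K,c)$ with $c<1$ is complete.
\end{proposition}

\begin{proof}
Let $[\sigma,\tau]$ be frozen, and let $A\in\f_\tau$ and $\varepsilon>0$. The density $(\one_A+\varepsilon)/(\q(A|\f_\sigma)+\varepsilon)$ defines an element of $\pp$, because its density process moves only on $[\sigma,\tau]$. Letting $\varepsilon\downarrow0$ shows that the interval is unconstrained.

Conversely, let $[\sigma,\tau]$ be unconstrained, and put $v=\inf\{t\ge\sigma:|S_t-S_\sigma|\ge1\}\wedge\tau$. Each $\zeta=1+S_v^i-S_\sigma^i$ has conditional mean $1$ at $\sigma$ under every model. By \eqref{free}, $\zeta\le1$, and hence $\zeta=1$. So $S$ is constant on $[\sigma,v]$, and $v=\tau$.

Finally, let $[\sigma,\tau]$ satisfy $A_p(K,c)$, and let $Z=Z^\p$ with $\p\in\pp$. For $\delta>0$, put
\[
u=\inf\{t\ge\sigma:Z_t\ne Z_\sigma\}\wedge\tau,\qquad u_\delta=\inf\{t\ge u:|Z_t-Z_u|\ge\delta\}\wedge\tau,
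\]
and $\Delta=(Z_{u_\delta}-Z_u)/\delta\in[-1,1]$. For $0<\alpha<1$, the densities $1\pm\alpha\Delta$ define elements of $\pp$. Under them, $\zeta=(1+\Delta)/2$ has conditional means $(1\pm\alpha E_u^\q[\Delta^2])/2$ at $u$. On $\{u<\tau\}$ we have $|\Delta|=1$ for small $\delta$, so $E^\q_u[\Delta^2]\to1$ as $\delta\downarrow0$. Since $\zeta^p\le\zeta$, letting $\delta\downarrow0$ and $\alpha\uparrow1$ in \eqref{Ap} gives $1\le c$ on $\{u<\tau\}$. Thus $u=\tau$.
\end{proof}

\begin{theorem}\label{market}
For the family of equivalent local martingale measures, under \textup{(C)},
\[
\frac{N+1}2\le D_p\le q^pN\qquad\text{for every }1<p<\infty.
\]
\end{theorem}

\begin{proof}
If $D_p<\infty$, Propositions \ref{count} and \ref{types} give $N\le1+2(D_p-1)/c$ for every $c\in(0,1)$. This is the lower bound.

For the upper bound, use the notation of the proof of Theorem \ref{suff}. On a complete interval $[\sigma,\tau]$ we have $X(v)=E_v^\p[X(\tau)]$ for every model, so $E^\p[(X^*_{\sigma,\tau})^p]\le q^p$. By \eqref{freemax}, the frozen interval that follows does not increase the maximum. It remains to sum over the $N$ complete intervals.
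\end{proof}

\begin{remark}
The upper bound is attained for every $N$. Let the filtration be generated by a real Brownian motion $W$ on $[0,2n-1]$. Let $dS=dW$ on $I_k=[2k-2,2k-1]$, $1\le k\le n$, and let $dS=0$ on the gaps between these intervals. Clearly $N\le n$.

Fix $\varepsilon\in(0,1)$. Choose an event $F_k$ of probability $\varepsilon$, determined by the increments of $W$ on the first half of $I_k$. Choose $h_k\ge0$, determined by the increments on the second half, with $E^\q[h_k^p]=1$ and $E^\q[(h_k^*)^p]\ge q^p-\varepsilon$, where $h_k^*=\sup_tE_t^\q[h_k]$. This is possible because Doob's constant is sharp for Brownian martingales \cite{GP}. Let $\nu$ be the index of the first gap over which the increment of $W$ is positive, with $\nu=n$ if there is none. Put
\[
f_k=\varepsilon^{-1/p}\one_{F_k}h_k,\qquad\xi=f_1\cdots f_\nu.
\]
Since $I_k$ is complete and $\{\nu\ge k\}\in\f_{2k-2}$, we have $E^\p[\xi^p]=1$ for every model. Since the gaps are unconstrained, $\E_{2k-1}[\xi]\ge f_1\cdots f_k$ on $\{\nu\ge k\}$. Hence, with $F_{n+1}=\emptyset$,
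\[
(\M\xi)^p\ge\one_{\{\nu=n\}}\sum_{k=1}^n\varepsilon^{-1}(f_1\cdots f_{k-1}h_k^*)^p\,\one_{F_k\setminus F_{k+1}},
\]
because the summands have disjoint supports. Take a model whose density depends only on the increments over the gaps and gives $\{\nu=n\}$ probability at least $1-\varepsilon$. By independence, $D_p\ge(1-\varepsilon)^2n(q^p-\varepsilon)$. Thus $N=n$ and $D_p=q^pN$.
\end{remark}

We turn to the decomposition. We use two classical facts. A non-negative supermartingale family with finite initial value is aggregated by an optional process \cite{DL}. This process has a Mertens decomposition $V-C$, where $V$ is a local martingale and $C$ is predictable and non-decreasing, with $C_0=0$ \cite[Appendix I]{DM}. The process $C$ need not be right-continuous. Under (C) the decomposition is unique, since a continuous local martingale of finite variation is constant.

That one decomposition serves all martingale measures is the optional decomposition theorem of \cite{EQ,Kramkov}, whose argument we recall. The new information is in assertions (1) and (2).

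\begin{theorem}\label{decomp}
Assume \textup{(C)}, and let $\pp$ be the family of equivalent local martingale measures of $S$. For an admissible reward with $R(0)<\infty$, write $R(\tau)=V_\tau-C_\tau$ as above, under $\q$. Then $V$ is a local martingale under every $\p\in\pp$. Put $V^*_t=\sup_{s\le t}V_s$.
\begin{enumerate}
\item If $N<\infty$, then $\E[C_T^p]\le\E[(V_T^*)^p]\le(p+1)^pq^pN\,\E[\bar Y^p]$.
\item If $N=\infty$, there are an admissible reward with $\E[\bar Y^p]\le1$ and a model $\p\in\pp$ such that $E^\p[\bar R^p]=\infty$. For this reward, no $\p$-martingale bounded in $L^p(\p)$ dominates $R$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $v$, the variables $E_v^\p[Y(\tau)]$, with $\p\in\pp$ and $\tau\in\s_v$, are directed upwards by (S). As in Proposition \ref{basic}, it follows that $R$ is a supermartingale family under every model; compare \cite[Proposition 3.3]{ABHO}.

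By Girsanov's theorem and uniqueness, the non-decreasing part of $R$ under a model with density process $\Exp(L)$ is $C-\langle V,L\rangle$. Hence $\langle V,L\rangle\le C$. For $\p\in\pp$ and any real $\lambda$, we may take $L=\lambda(Z^\p-1)$, stopped when $\langle Z^\p\rangle$ reaches a fixed level. Therefore $\langle V,Z^\p\rangle=0$, and $V$ is a $\p$-local martingale.

To prove (1), assume $V_0>0$, since otherwise $V=0$. For $s\le t$ we have $V_s-V_t\le R(s)\le\bar R$, so $V^*-V\le\bar R$ by continuity. By It\^o's formula, the Az\'ema--Yor process $(V^*)^p-p(V^*)^{p-1}(V^*-V)$ has differential $p(V^*)^{p-1}dV$. Thus, if $\tau$ is a stopping time up to which $V$ is bounded,
\[
E^\p[(V^*_\tau)^p]=V_0^p+pE^\p[(V_\tau^*)^{p-1}(V_\tau^*-V_\tau)]\le(p+1)E^\p[(V^*_\tau)^{p-1}\bar R].
\]
H\"older's inequality and localization give $E^\p[(V_T^*)^p]\le(p+1)^pE^\p[\bar R^p]$. Now use $C_T\le V_T$, Proposition \ref{reduce} and Theorem \ref{market}.

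For (2), the same two results provide a reward with $\E[\bar Y^p]\le1$ and models $\p_n$ with $E^{\p_n}[\bar R^p]\ge2^n$. Take $\p=\sum_{n\ge1}2^{-n}\p_n$. The last claim follows from Doob's inequality under $\p$.
\end{proof}

\section{Existence of critical exponents}\label{s6}

Let the filtration be generated by a $d$-dimensional Brownian motion $W$. We consider families of measures $\p^\theta$ with density processes $\Exp(\int\theta\cdot dW)$.

\begin{proposition}\label{half}
Suppose that there are a unit vector $e$ and a number $b$ such that $e\cdot\theta\le b$ for every $\p^\theta\in\pp$. Then every unconstrained interval is trivial.
\end{proposition}

\begin{proof}
Let $[\sigma,\tau]$ be unconstrained. Let $U$ be the process $e\cdot(W_t-W_{t\wedge\sigma})-b(t-t\wedge\sigma)$, stopped at $\tau$ and on leaving $(-1,1)$. It is a bounded supermartingale under every model. By \eqref{free}, $1+U_t\le\E_\sigma[1+U_t]\le1$ for all $t$. On $\{\sigma<\tau\}$ this contradicts the law of the iterated logarithm at time $\sigma$.
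\end{proof}

For a constant convex constraint, Doob's inequality survives bounded ignorance and total ignorance of the drift, and nothing in between.

\begin{proposition}
Let $T<\infty$, and let $\Gamma\subset\rr^d$ be closed and convex with $0\in\Gamma$. Let $\pp$ consist of the $\p^\theta$ with $\theta$ bounded, predictable and $\Gamma$-valued. Then $D_p<\infty$ if and only if $\Gamma$ is bounded or $\Gamma=\rr^d$.
\end{proposition}

\begin{proof}
If $\Gamma=\rr^d$, truncation of $\theta$ and Scheff\'e's lemma show that $\pp$ is dense in total variation among all equivalent measures. So $[0,T]$ is unconstrained.

Otherwise $\Gamma$ lies in a half-space. By Proposition \ref{half} and Corollary \ref{cor}, $D_p<\infty$ if and only if \eqref{RH} holds on $[0,T]$ for some $K$. If $\Gamma$ has diameter $\ell<\infty$, the left side of \eqref{RH} is at most $\exp(q(q-1)\ell^2T/2)$. If $\Gamma$ is unbounded, then so is $E^\q[(Z_T^{\p^\theta})^q]=\exp(q(q-1)|\theta|^2T/2)$ over constant $\theta\in\Gamma$.
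\end{proof}

These examples have $p_0=1$ or $p_0=\infty$. We end by showing that all other values occur. Take $d=1$ and $T=\infty$, let $\kappa>0$, and let $\beta$ be the exit time of $W$ from $(-1,1)$. Consider the $\kappa$-ignorance model of \cite{CE}, stopped at $\beta$:
\[
\pp_\kappa=\{\p^\theta:\ \theta\text{ predictable},\ |\theta|\le\kappa\one_{[0,\beta]}\}.
\]
Under a bounded drift, the probability of $\{\beta>t\}$ tends to zero. So the density processes are uniformly integrable with positive limits, and $\pp_\kappa$ is a family of equivalent measures satisfying (S). A deterministic time change transfers it to a finite horizon.

\begin{theorem}
For the family $\pp_\kappa$ and $1<p<\infty$, we have $D_p<\infty$ if and only if $p>e^{2\kappa}$.
\end{theorem}

\begin{proof}
By Proposition \ref{half} and Corollary \ref{cor}, we must decide whether \eqref{RH} holds on $[0,\infty]$. Define
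\[
\phi(x)=qe^{2(q-1)\kappa|x|}-(q-1)e^{2q\kappa|x|}.
\]
This function is $C^2$ and decreasing in $|x|$, with $\phi(0)=1$ and $\phi(1)=(q-1)e^{2(q-1)\kappa}(p-e^{2\kappa})$. It solves
\begin{equation}\label{ode}
\tfrac12\phi''+(2q-1)\kappa|\phi'|+2q(q-1)\kappa^2\phi=0.
\end{equation}
Suppose that $p\ge e^{2\kappa}$, so that $\phi\ge0$ on $[-1,1]$. Let $Z$ be the density process of $\p^{\theta'}$ with respect to $\p^\theta$, and put $H_t=Z_t^q\phi(W_{t\wedge\beta})$. Under $\p^\theta$, the drift of $H$ before $\beta$ is
\[
Z^q\Big(\tfrac12\phi''+\big(q\theta'-(q-1)\theta\big)\phi'+\tfrac12q(q-1)(\theta'-\theta)^2\phi\Big)(W).
\]
By \eqref{ode} it is non-positive, and it vanishes when $\theta=-\theta'=\kappa\operatorname{sgn}(W)$ on $[0,\beta]$.

If $p>e^{2\kappa}$, the supermartingale property of $H$ gives $E_v^{\p^\theta}[(Z_\infty/Z_v)^q]\le1/\phi(1)$ for all $v$, $\theta$ and $\theta'$. So $D_p<\infty$.

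If $p=e^{2\kappa}$, take the pair for which the drift vanishes. Then $H$ is a local martingale with $H_0=1$ and $H_\infty=0$, so its supremum is not $\p^\theta$-integrable. As $H\le Z^q$, Doob's inequality shows that $Z_\infty\notin L^q(\p^\theta)$. Hence $D_p=\infty$. By Corollary \ref{cor}, the same is true for all smaller $p$.
\end{proof}

\end{document}
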